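# AND-OR Trees: Optimal Search with Fair-Coin Leaves Is Hard to Approximate Within $2^{(\log n)^{1/2-\varepsilon}}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal adaptive search strategies are known for probabilistic AND-OR trees that are shallow or highly symmetric. For general trees, it has been open whether an efficient algorithm can achieve the minimum expected search cost, or come within a constant or logarithmic factor of it. We answer these questions in the negative. Under the Exponential Time Hypothesis (ETH), for every $\varepsilon>0$, no polynomial-time algorithm approximates the optimal expected cost of an $n$-leaf tree within a factor of $2^{(\log n)^{1/2-\varepsilon}}$. Under randomized ETH, no polynomial-time search algorithm attains this factor. Both results hold when every leaf is an independent fair coin and every test has unit cost. The proof composes a read-once gadget with itself many times, using a decomposition of posteriors that loses almost nothing under composition.

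## 1 Introduction

A probabilistic AND-OR tree is a read-once Boolean formula with independent random leaves. A searcher who knows the tree tests leaves one at a time until the root is determined, and tries to minimize the expected cost of the tests. This is the classical model of Bayes-optimal search in a two-player game tree. In learning theory it arises in classification with attribute costs (Kaplan et al., 2005) and is called *stochastic Boolean function evaluation* of read-once formulas. With unit costs, it asks for a decision tree of minimum average depth.

Depth-first search is optimal on balanced trees with identical leaves (Tarsi, 1983) and on trees of depth two (Boros and Ünlüyurt, 2000; Greiner et al., 2006), but it can be far from optimal in general. Testing leaves in order of cost gives an $n$-approximation (Kaplan et al., 2005). Happach et al. (2022) approximate the best *non-adaptive* strategy within a factor of 8, though that strategy can be polynomially worse than the best adaptive one (Hellerstein et al., 2022). Blanc et al. (2021) allow errors and obtain a factor proportional to the total influence. Published hardness results, such as those of Allen et al. (2017) for monotone DNF, rely on repeated variables or correlated tests.

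Hellerstein et al. (2022, Section 5) record the long-standing question of whether the read-once problem has a polynomial-time algorithm, and also ask for a constant or $\log n$ approximation. See Ünlüyurt (2025) for a recent review. We know of no published hardness result for this problem. We make three contributions.

1. We prove that, under ETH, the optimal cost cannot be approximated in polynomial time within $2^{(\log n)^{1/2-\varepsilon}}$, even with unit costs and fair coins. This excludes every polylogarithmic factor.
2. We encode a Max-Cut instance with $N$ edges in a read-once gadget whose search cost has a relative gap of order $N^{-1/2}$.
3. We show that this gap multiplies under composition, against strategies that interleave and abandon subtrees arbitrarily.

## 2 Background & Notation

All formulas are read-once, and their leaves are independent fair bits. During the construction we allow NOT gates and leaf costs in $[1,2]$. Both are removed at the end. Copies of a formula always use disjoint leaves.

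A *strategy* tests leaves adaptively, never pays for a leaf twice, and may stop at any time. Its total cost is $C$. It *proves* $f$ if the observed outcomes force $f=1$. It *evaluates* $f$ if it always stops with $f$ determined. $\mathrm{OPT}(f)$ is the minimum expected number of tests needed to evaluate $f$.

The *posterior* $\pi_f$ is the probability that $f=1$ given the tests so far, and its initial value is the *prior*. Untested leaves remain independent and fair. Hence posteriors are martingales, the posterior of an AND is the product of its children's posteriors, and the posterior of an OR is at most their sum. Unless a single test is being discussed, expectations refer to the time at which the strategy stops. Our lower bounds are preserved under mixing strategies, so we prove them for deterministic strategies. We write $[k]=\{1,\dots,k\}$ and $x^+=\max(x,0)$.

### 2.1 Review of ETH & Gap Max-Cut

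By the sparsification lemma, ETH is equivalent to the statement that satisfiability of 3-CNF formulas with $n_0$ clauses cannot be decided in time $2^{o(n_0)}$ (Impagliazzo et al., 2001). Randomized ETH asserts the same for bounded-error randomized algorithms. We use two further published results. The first combines the quasi-linear PCP theorem (Dinur, 2007) with the linear-size reduction to Max-Cut (Papadimitriou and Yannakakis, 1991).

**Fact 1.** There are a rational constant $\gamma\in(0,1)$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $n_0$ clauses to a loopless multigraph with $N\le n_0(\log n_0)^{O(1)}$ edges and no isolated vertices, together with an integer $K\in[\gamma N,N]$. If the formula is satisfiable (YES), some cut has at least $K$ edges. Otherwise (NO), every cut has at most $K-\gamma N$ edges.

**Fact 2** (Bonami's lemma; O'Donnell, 2014, Chapter 9). A multilinear polynomial $Z$ of degree at most $j$ in independent uniform signs satisfies $\mathbb E Z^4\le 9^j(\mathbb E Z^2)^2$.

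Fix an integer $j\ge2$ and an instance from Fact 1. Asymptotic constants may depend on $j$ and $\gamma$, and $N$ is assumed sufficiently large.

## 3 Methodology

The argument has two parts.

1. We build a gadget for which the cost per proof found is larger in the NO case than in the YES case by a factor $1+\Omega(N^{-1/2})$.
2. We turn many copies of the gadget into a formula that can serve as one input of the next gadget. One such level multiplies the size by $2^{O(N^{2/j})}$ and loses only a factor $1+O(1/N)$ in the gap.

ETH leaves room for almost $N$ levels, so the final gap is almost $2^{\sqrt N}$. A gap of order $1/N$ per level would not suffice.

### 3.1 Splitting Posteriors into Hidden and Exposed Parts

A strategy can profit from a subtree without finishing it. We therefore measure the cost of raising a posterior. Say that $f$ has **price $\rho$ above level $\nu$** if every strategy satisfies

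$$\rho\,\mathbb E(\pi_f-\nu)^+\le \mathbb E C .$$

This is a multi-step version of the inequality that defines Weitzman's (1979) reservation value. The next lemma turns it into a statement about single tests, which stays valid inside any larger formula.

**Lemma 1** (*A Price Splits the Posterior*). If $f$ has price $\rho$ above $\nu$, there are functions $u$ (hidden) and $h$ (exposed) of the outcomes observed in $f$ such that

$$\pi_f=u+h,\qquad 0\le u\le\nu,\qquad h\ge0, \tag{P1}$$

$$h=0\ \text{ before any test in } f, \tag{P2}$$

and every test of cost $\zeta$ in $f$ changes $(u,h)$ to $(u',h')$ with conditional means

$$\mathbb E u'=u-\Delta,\qquad \mathbb E h'=h+\Delta,\qquad 0\le\Delta\le\zeta/\rho. \tag{P3}$$

(Proof in Appendix A.1.)

### 3.2 A Read-Once Gadget for Max-Cut

**Ingredient #1: Random Signs.** Let $d_v$ be the degree of vertex $v$. Orient each edge $e$, and set $\iota(v,e)=+1$ at its head and $\iota(v,e)=-1$ at its tail. Put $Q=\lceil N^{1/j}\rceil$ and give the edges distinct names $e=(e_1,\dots,e_j)\in[Q]^j$. For a sign table $s\in\{\pm1\}^{[j]\times[Q]}$ and a $0/1$ labelling $x$ of the vertices, define

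$$\chi_s(e)=\prod_{r=1}^j s_{r,e_r},\qquad Z_s(x)=\sum_e\chi_s(e)\sum_{v\in e}\iota(v,e)\,x_v .$$

For uniform $s$, the $\chi_s(e)$ are orthonormal and have mean zero. Thus $\mathbb E_sZ_s(x)=0$ and $\mathbb E_sZ_s(x)^2=\mathrm{cut}(x)$. This is the familiar Khintchine-type encoding of a Euclidean norm. Let

$$H=\big\lceil 3^j\sqrt{2N/\gamma}\,\big\rceil,\qquad \Theta=\{-H+\tfrac12,\,-H+\tfrac32,\dots,H-\tfrac12\},$$

and let $I$ be the set of all pairs $(s,\theta)$ with $\theta\in\Theta$.

**Ingredient #2: Locks.** Different branches cannot share variables, so we make them interact through costs. Put $L=2jQ$ and identify $[j]\times[Q]\times\{\pm1\}$ with the coordinates $0,\dots,L-1$. For a set $T$ of coordinates, $\mathrm{Lock}(T)$ is an AND of $L$ fresh variables, one per coordinate. The variable at coordinate $\ell$ is *high* if $\ell\in T$ and *low* otherwise. We use the sets

$$T_{e,\sigma}=\{(r,e_r,\sigma_r):r\in[j]\}\quad(\sigma\in\{\pm1\}^j),\qquad T_s=\{(r,q,-s_{r,q}):r\in[j],\,q\in[Q]\}.$$

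The sets $T_{e,\sigma}$ and $T_s$ are disjoint exactly when $\sigma_r=s_{r,e_r}$ for all $r$. Costs will grow geometrically along a lock, as they do within the terms used by Hellerstein et al. (2022, Theorem 5). Here the effect is that two locks are worth testing together only if their sets are disjoint.

**The Gadget.** Every occurrence of $\mathrm{Lock}$ below has its own variables. Define

$$X_v=a_v\wedge\bigvee_{d_v\text{ copies}}\mathrm{Lock}(\emptyset),\qquad X'_v=a'_v\wedge\bigvee_{e\ni v}\ \bigvee_{\sigma:\ \prod_r\sigma_r=\iota(v,e)}\ \bigvee_{2\text{ copies}}\mathrm{Lock}(T_{e,\sigma}),$$

$$\mathrm{Left}=\bigvee_v\big[(X_v\vee X'_v)\wedge(b_v\vee b'_v)\big],$$

$$\mathrm{Right}=\Big[y_0\wedge\bigvee_{(s,\theta)\in I}\mathrm{Lock}(T_s)\Big]\vee\bigvee_{(s,\theta)\in I}\big[y_{s,\theta}\wedge\mathrm{Lock}(T_s)\big],$$

$$\mathrm{Gadget}=z\wedge\mathrm{Left}\wedge\mathrm{Right}.$$

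The variables $a_v,a'_v,b_v,b'_v,y_0,y_{s,\theta}$ are *selectors*. A *term* is a minimal set of variables that satisfies $\mathrm{Left}\wedge\mathrm{Right}$. It consists of three selectors and two locks, so it has $w=2L+3$ variables. A term is *open* if the sets of its two locks are disjoint, and *blocked* otherwise. Let $D$ be the number of terms and $A$ the number of open terms. Set

$$p=D^{-20},\qquad \delta=\frac{\gamma}{128H},\qquad P=|I|\Big(4N+\frac{H^2+K-\gamma N/2}{4H}\Big).$$

Each variable $i$ receives a weight $c_i$.

| Variable | Weight |
|---|---|
| $a_v,\ b_v$ | $2d_v\lvert I\rvert$ |
| $y_{s,\theta}$ | $4N+\theta$ |
| $a'_v,\ b'_v,\ y_0$ | $D$ |
| low, at coordinate $\ell$ | $p^{-2\ell-5/2}$ |
| high, at coordinate $\ell$ | $p^{-2\ell-7/2}$ |
| $z$ | $pP$ |

For a set $S$ of variables other than $z$, let $c(S)=\sum_{i\in S}c_i$, and let $\mathrm{hit}(S)$ count the open terms that meet $S$.

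**Lemma 2** (*Covering Open Terms Encodes Max-Cut*). We have $A=16N|I|$, $D\le2^jA$, and $A/4\le P\le A$. In the YES case, some set $S$ of selectors has $\mathrm{hit}(S)-c(S)\ge P$. In the NO case, every $S$ has $\mathrm{hit}(S)-c(S)\le P-\delta A$. (Proof in Appendix A.2.)

Each variable will be true with probability about $p$, so a searcher pays about $P$ for each gadget in which it finds $z=1$. The lemma says that this entry fee can be recovered only in the YES case.

### 3.3 Seeds & Switches

The remaining parameters are

$$\eta=N^{-2},\quad \bar p=(1+\eta)p,\quad \kappa=2^{-j-3},\quad p_0=p^{8w/\kappa},\quad \Lambda=\ln(1/p_0),\quad \vartheta=1+1/N .$$

Their orders of magnitude are

$$\delta=\Theta(N^{-1/2}),\qquad D\ge N,\qquad w,\ \ln D=O(N^{1/j}),\qquad \Lambda=O(N^{2/j}). \tag{1}$$

The induction alternates between two kinds of formula. An **$(\alpha,\beta)$-seed at scale $\lambda$** is a formula $g$ with prior $m\in(0,p]$ that satisfies the following conditions.

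- **(G1)** In the YES case, some strategy proves $g$ with probability $q\ge\kappa m$ at expected cost at most $\alpha\lambda q$.
- **(G2)** In the YES case, $g$ can be evaluated at expected cost at most $\alpha\lambda m\,p^{-2w}$.
- **(G3)** In the NO case, $g$ has price $\beta\lambda$ above $p$.

An **$(\alpha,\beta)$-switch at scale $\rho$** is a formula $f$ that satisfies the following conditions.

- **(S1)** Its prior lies in $[(1-\eta)p,\,p]$.
- **(S2)** In the YES case, $f$ can be evaluated at expected cost at most $\alpha\rho p$.
- **(S3)** In the NO case, $f$ has price $\beta\rho$ above $\bar p$.

**Lemma 3** (*Conjunctions Are Seeds*). Let $\lambda\ge1/p_0$ and write $\lambda=\zeta2^{k+1}$ with $k$ an integer and $\zeta\in[1,2)$. The AND of $k$ leaves of cost $\zeta$ is a $(1,\frac12)$-seed at scale $\lambda$. (Proof in Appendix A.3.)

**Lemma 4** (*The Gadget Widens the Gap*). Replace each variable $i$ of the gadget by an $(\alpha,\beta)$-switch at scale $\rho_i=\lambda p^{w-1}c_i$. The result is a $(\vartheta\alpha,\ (1+\delta)\beta/\vartheta)$-seed at scale $\lambda$. (Proof in Appendix A.4.)

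**Lemma 5** (*Many Seeds Form a Switch*). Let $g$ be an $(\alpha,\beta)$-seed at scale $\lambda$ with prior $m$, where $\beta\lambda\le2^N$. Let $M$ be the least integer with $(1-m)^M\le p_0$, and let $B$ be the negated OR of $M$ copies of $g$. The OR of $p/p_0$ copies of $B$ is a $(\vartheta\alpha,\ \beta/\vartheta)$-switch at scale $\lambda/p_0$. (Proof in Appendix A.5.)

Iterating Lemmas 4 and 5 gives the main result. Polynomial time is the case $\mu=1$.

**Theorem 1** (*Optimal AND-OR Tree Search Is Hard to Approximate*). Fix $1\le\mu<2$ and $0<\varepsilon<1-\mu/2$, and put

$$\phi(n)=2^{(\log n)^{1-\mu/2-\varepsilon}}.$$

Consider monotone read-once formulas $f$ with $n$ independent fair leaves of unit cost, and algorithms that run in time $2^{O((\log n)^\mu)}$.

1. Under ETH, no such deterministic algorithm approximates $\mathrm{OPT}(f)$ within a factor $\phi(n)$.
2. Under randomized ETH, no such algorithm, deterministic or randomized, evaluates every given $f$ with at most $\phi(n)\,\mathrm{OPT}(f)$ tests in expectation.

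(Proof in Appendix A.6.)

## 4 Discussion & Conclusion

Under the stated hypotheses, Theorem 1 rules out the exact, constant-factor and logarithmic-factor algorithms asked for by Hellerstein et al. (2022). Because costs are unit, it also rules out their pseudo-polynomial variants. The second part applies to any efficient rule for choosing the next leaf, including greedy splitting criteria and learned policies whose training takes polynomial time. Read-once formulas are the connectivity functions of two-terminal series-parallel networks, so the same bounds hold for testing connectivity in those networks.

The reduction takes subexponential time, so it does not establish NP-hardness. The depth of our trees grows with $n$, and we make no claim about bounded depth. The best achievable factor lies between $2^{(\log n)^{1/2-\varepsilon}}$ and $n$ and remains to be determined.

## Appendix A: Technical Appendices

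### A.1 A Price Splits the Posterior

*Proof of Lemma 1.* For a partial assignment $\omega$ to the leaves of $f$, define

$$h(\omega)=\max\ \mathbb E\big[(\pi_f-\nu)^+-C/\rho\ \big|\ \omega\big],$$

where the maximum is over continuations from $\omega$ and $C$ counts only new tests. Set $u=\pi_f-h$.

Stopping at once gives $h\ge(\pi_f-\nu)^+$, and the martingale property gives $h\le\pi_f$. This proves (P1). The price assumption gives (P2).

Now fix a test of cost $\zeta$. One continuation performs this test and then proceeds optimally, so $h\ge\mathbb Eh'-\zeta/\rho$.

Conversely, after the test we may follow the continuation that was optimal for $\omega$, using the known outcome for free if it is requested. This costs no more than the original continuation and ends with at least as much information. Since $(\cdot-\nu)^+$ is convex, Jensen's inequality gives $\mathbb Eh'\ge h$. Together with $\mathbb E\pi_f'=\pi_f$, these two bounds prove (P3). ∎

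### A.2 Covering Open Terms Encodes Max-Cut

*Proof of Lemma 2.* **Counting.** There are $2|I|$ locks in $\mathrm{Right}$, and all tables $s$ occur equally often among them. Fix one such lock, with set $T_s$. All $d_v$ locks in $X_v$ are disjoint from it. Of the $2^jd_v$ locks in $X'_v$, the number disjoint from it is

$$n(v,s)=\sum_{e\ni v}\big(1+\iota(v,e)\chi_s(e)\big).$$

The two endpoints of an edge have opposite signs, so $\sum_vn(v,s)=\sum_vd_v=2N$. The fixed lock therefore lies in $\sum_v2\big(d_v+n(v,s)\big)=8N$ open terms, out of $4N(1+2^j)$ terms in all. This gives $A=16N|I|$ and $D\le2^jA$. The bounds on $P$ follow from $\gamma N\le K\le N$ and $1\le H\le N$.

**Normal form.** None of the following changes decreases $\mathrm{hit}(S)-c(S)$.

1. Remove all lock variables and all of $a'_v,b'_v,y_0$. Each has weight at least $D$.
2. If neither $a_v$ nor $b_v$ is in $S$, add $a_v$. This newly hits the $2d_v|I|=c_{a_v}$ open terms containing both $a_v$ and $y_0$.
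3. If both are in $S$, remove $a_v$. Only terms containing both $a_v$ and $b'_v$ can be lost, and there are $2d_v|I|$ of them.

So we may assume that $S$ consists of exactly one of $a_v,b_v$ for each $v$, together with some of the $y_{s,\theta}$. Put $x_v=1$ if $a_v\in S$ and $x_v=0$ otherwise.

For a right lock with set $T_s$, the number of open terms missed by the left selectors in $S$ is

$$\sum_{v:\,x_v=1}2n(v,s)+\sum_{v:\,x_v=0}\big(d_v+n(v,s)\big)=4N+Z_s(x).$$

Since $\mathbb E_sZ_s(x)=0$, the left selectors hit $8N|I|$ open terms. Their total weight is $4N|I|$. Including $y_{s,\theta}$ adds $Z_s(x)-\theta$ to the objective. Hence

$$\max_S\big(\mathrm{hit}(S)-c(S)\big)=|I|\Big(4N+\max_x\mathbb E_{s,\theta}\big(Z_s(x)-\theta\big)^+\Big). \tag{2}$$

**The gap.** For every integer $Z$, summing an arithmetic progression gives

$$\mathbb E_\theta(Z-\theta)^+=\frac{(Z+H)^2-\big((|Z|-H)^+\big)^2}{4H}.$$

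We have $\mathbb E_s(Z_s(x)+H)^2=H^2+\mathrm{cut}(x)$. By Fact 2,

$$0\le\mathbb E_s\big((|Z_s(x)|-H)^+\big)^2\le\frac{\mathbb E_sZ_s(x)^4}{H^2}\le\frac{9^jN^2}{H^2}\le\frac{\gamma N}2 .$$

Thus (2) is at least $P$ in the YES case. In the NO case it is at most $P-|I|\gamma N/(8H)=P-\delta A$. ∎

### A.3 Conjunctions Are Seeds

*Proof of Lemma 3.* The prior is $m=2^{-k}\le4/\lambda\le p/2$, and $\lambda m=2\zeta$. Testing until the first zero evaluates the conjunction at expected cost at most $2\zeta$ and proves it with probability $m$. This gives (G1) and (G2).

For (G3), suppose a deterministic strategy makes $r$ tests when all outcomes are one. Then

$$\mathbb E(\pi-p)^+=2^{-r}(2^rm-p)^+\le m.$$

This is zero if $r=0$. If $r\ge1$, the cost is at least $\zeta=\lambda m/2$. ∎

### A.4 The Gadget Widens the Gap

*Proof of Lemma 4.* Call the resulting formula $g$. By (S1), its prior satisfies

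$$p^{2w}\le\big((1-\eta)p\big)^{w+1}\le m\le Dp^{w+1}\le p.$$

**The YES case.** By (S2), variable $i$ can be evaluated at expected cost at most $\alpha\lambda p^wc_i$. Each variable has $p^wc_i\le p^{3/2}$, and there are at most $wD+1\le1/p$ variables. Evaluating all of them therefore costs at most $\alpha\lambda\le\alpha\lambda mp^{-2w}$. This proves (G2).

For (G1), take $S$ from Lemma 2 and proceed as follows, reusing known values.

1. Evaluate $z$. Stop if it is false.
2. Evaluate the variables in $S$. Stop if all are false.
3. Evaluate the remaining selectors.
4. For each open term whose three selectors are true, evaluate its $2L$ lock variables until one is false. Use increasing order of coordinate, with a low variable first at each coordinate.

The decision to evaluate a variable is independent of its leaves. Its contribution to the cost is thus at most $\alpha\lambda p^wc_i$ times the probability that it is evaluated.

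There are at most $D$ selectors, each of weight at most $D$, and step 3 is reached with probability at most $Dp^2$. In step 4, an open term has a low variable at every coordinate. Its lock variable in position $r\in\{0,\dots,2L-1\}$ therefore has weight at most $p^{-r-5/2}$, and is reached through this term with probability at most $p^{4+r}$. Since $P+c(S)\le\mathrm{hit}(S)$, we obtain

$$\mathbb EC\le\alpha\lambda p^{w+1}\big(P+c(S)+D^3p+2LD\sqrt p\,\big)\le(1+\eta)\,\alpha\lambda p^{w+1}\,\mathrm{hit}(S).$$

The strategy proves $g$ whenever $z$ and some open term meeting $S$ are true. Two distinct terms together contain at least $w+1$ variables. Bonferroni's inequality gives

$$q\ge\mathrm{hit}(S)\,p^{w+1}\big((1-\eta)^{w+1}-Dp\big)\ge\mathrm{hit}(S)\,p^{w+1}\big(1-(w+2)\eta\big).$$

By (1), $w\eta=o(1/N)$, so $\mathbb EC\le\vartheta\alpha\lambda q$. Also $\mathrm{hit}(S)\ge P\ge2^{-j-2}D$, so $q\ge\kappa Dp^{w+1}\ge\kappa m$. This proves (G1).

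**The NO case.** Fix any strategy. Apply Lemma 1 to each switch and write $\pi_i=u_i+h_i$. We have $u_i\le\bar p$, and a test of cost $\zeta$ in switch $i$ has

$$0\le\Delta\le\frac{\zeta}{\beta\lambda p^{w-1}c_i}. \tag{3}$$

For a set $J$ of variables, define

$$Y_J=\prod_{i\in J}\pi_i-\prod_{i\in J}u_i .$$

This quantity is nonnegative and initially zero. All expressions below are affine in the pair $(u_i,h_i)$ of any one switch. Their expected change under a test is therefore determined by (P3).

*Blocked terms.* For each blocked term $\tau$, choose a coordinate $\ell$ at which both locks are high. Let $J=J(\tau)$ consist of its $2(L-\ell)\ge2$ lock variables at coordinates $\ell$ and above. Every $i\in J$ has $c_i\ge p^{-2\ell-7/2}$, so $p^{w-1}c_i\ge p^{|J|-3/2}$. By (3), a test of cost $\zeta$ increases $Y_J$ in expectation by at most

$$\Delta\,\bar p^{\,|J|-1}\le\frac{2\sqrt p\,\zeta}{\beta\lambda}.$$

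Summing over tests and terms gives

$$\mathbb E\sum_{\tau\text{ blocked}}Y_{J(\tau)}\le2D\sqrt p\ \frac{\mathbb EC}{\beta\lambda}. \tag{4}$$

*Open terms.* For a set $U$ of variables other than $z$, let $\mathrm{hit}_U(S)$ count the open terms that are contained in $U$ and meet $S$. Define

$$\Phi(U)=\max_{S\subseteq U}\big((1+\delta)\,\mathrm{hit}_U(S)-c(S)\big).$$

Lemma 2 gives $0\le\Phi(U)\le P$. For $i\notin U$, adding $i$ to a maximizing set shows that

$$\Phi(U\cup\{i\})-\Phi(U)\ge(1+\delta)\,\#\{\tau\text{ open}:\ i\in\tau\subseteq U\cup\{i\}\}-c_i .$$

Put $\xi_i=u_i/\bar p\in[0,1]$. Let $\widehat\Phi(\xi)$ be the expectation of $\Phi(U)$ when each $i$ belongs to $U$ independently with probability $\xi_i$. Then $\widehat\Phi$ is multilinear, $0\le\widehat\Phi\le P$, and

$$\partial_i\widehat\Phi\ge(1+\delta)G_i-c_i,\qquad\text{where}\quad G_i=\sum_{\tau\text{ open},\ \tau\ni i}\ \prod_{i'\in\tau\setminus\{i\}}\xi_{i'}\le D. \tag{5}$$

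Consider the potential

$$\Psi=(1+\delta)\,\pi_z\sum_{\tau\text{ open}}Y_\tau+\bar p^{\,w}\,h_z\,\widehat\Phi(\xi),$$

which is initially zero by (P2).

A test in switch $z$ leaves the mean of $\pi_z$ unchanged and raises the mean of $h_z$ by $\Delta$. By (3) and $c_z=pP$, the expected increase of $\Psi$ is at most

$$\Delta\,\bar p^{\,w}P\le\frac{(1+\eta)^w\zeta}{\beta\lambda}.$$

For a test in switch $i\ne z$, the expected increase is

$$\Delta\,\bar p^{\,w-1}\Big((1+\delta)\pi_zG_i-h_z\,\partial_i\widehat\Phi\Big)\le\Delta\,\bar p^{\,w-1}\Big(h_zc_i+(1+\delta)u_zG_i\Big)\le\frac{(1+\eta)^w\zeta}{\beta\lambda}.$$

The first inequality uses (5) and $\Delta\ge0$. The second uses (3), $h_z\le1$, and $(1+\delta)u_zG_i\le4pD\le\eta c_i$.

Summing over tests and dropping the nonnegative second part of $\Psi$ gives

$$\mathbb E\Big[\pi_z\sum_{\tau\text{ open}}Y_\tau\Big]\le\frac{(1+\eta)^w}{1+\delta}\cdot\frac{\mathbb EC}{\beta\lambda}. \tag{6}$$

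*Combining the bounds.* A product of two or more hidden parts is at most $\bar p^{\,2}$. Hence

$$\pi_g\le\pi_z\sum_\tau\prod_{i\in\tau}\pi_i\le\pi_z\sum_{\tau\text{ open}}Y_\tau+\sum_{\tau\text{ blocked}}Y_{J(\tau)}+D\bar p^{\,2}.$$

Since $D\bar p^{\,2}\le p$, inequalities (4) and (6) yield

$$\mathbb E(\pi_g-p)^+\le\Big(\frac{(1+\eta)^w}{1+\delta}+2D\sqrt p\Big)\frac{\mathbb EC}{\beta\lambda}\le\frac{\vartheta\,\mathbb EC}{(1+\delta)\beta\lambda}.$$

This proves (G3). ∎

### A.5 Many Seeds Form a Switch

*Proof of Lemma 5.* The prior of $B$ is $\pi_0=(1-m)^M$. Minimality of $M$ gives

$$(1-m)p_0<\pi_0\le p_0,\qquad Mm\le\Lambda+1.$$

Let $R=p/p_0$, which is an integer, and let $f$ be the OR of $R$ copies of $B$. The prior of $f$ is at most $R\pi_0\le p$ and at least $R\pi_0-(R\pi_0)^2/2\ge(1-2p)p$. This proves (S1).

**The YES case.** To evaluate $B$, run the strategy from (G1) on successive copies of $g$ until one is proved. The expected cost of this phase is at most

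$$\sum_{r\ge0}(1-q)^r\,\alpha\lambda q=\alpha\lambda.$$

If no copy is proved, evaluate all copies using (G2). A given copy is evaluated only if the other $M-1$ searches fail. That event is independent of the copy's leaves, and its probability is at most

$$e^{-\kappa m(M-1)}\le(1-m)^{\kappa(M-1)/2}\le(2p_0)^{\kappa/2}\le2p^{4w}.$$

The second phase therefore has expected cost at most

$$M\cdot\alpha\lambda mp^{-2w}\cdot2p^{4w}\le2(\Lambda+1)p^{2w}\alpha\lambda\le\eta\alpha\lambda.$$

Evaluating all $R$ copies of $B$ costs at most $\vartheta\alpha(\lambda/p_0)p$. This proves (S2).

**The NO case.** We first show that every deterministic strategy on $B$ satisfies

$$\mathbb E\big(\pi_B-(1+\eta)\pi_0\big)^+\le\frac{\vartheta p_0}{\beta\lambda}\,\mathbb EC. \tag{7}$$

This is immediate if the strategy makes no test, so assume $\mathbb EC\ge1$. By (G3) and Lemma 1, the posterior of copy $r$ of $g$ splits as $u_r+h_r$. Here $u_r\le p$, initially $u_r=m$, and

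$$\mathbb E\sum_rh_r\le\frac{\mathbb EC}{\beta\lambda}. \tag{8}$$

*Step 1: A martingale for each copy.* Start with $W_r=1$. Whenever a test changes $u_r$ to $u'_r$, let $\bar u_r\le u_r$ be the conditional mean of $u'_r$, and multiply $W_r$ by $(1-u'_r)/(1-\bar u_r)$. Then $W_r$ is a positive martingale. Induction on the tests gives

$$W_r\le\frac{1-u_r}{1-m}\le\frac1{1-m}. \tag{9}$$

By (9), $W_r/(1-\bar u_r)\le1/(1-m)$. Each increment of $W_r$ therefore has conditional variance at most $\mathrm{Var}(u'_r)/(1-m)^2$.

The function $\psi(u)=u(2p-u)$ is nonnegative and increasing on $[0,p]$. For a single test,

$$\mathbb E\psi(u'_r)=\psi(\bar u_r)-\mathrm{Var}(u'_r)\le\psi(u_r)-\mathrm{Var}(u'_r).$$

So the expected sum of these conditional variances is at most $\psi(m)\le2pm$. It follows that $\mathbb E(W_r-1)^2\le4pm$ under every strategy.

Let $k=N^4+1$. Since $km\le1/2$, we have $(1-m)^{-k}\le2$. Taylor's theorem and (9) give

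$$W_r^k\le1+k(W_r-1)+k^2(W_r-1)^2.$$

Hence $\mathbb EW_r^k\le1+4k^2pm$ under every strategy.

*Step 2: The product concentrates.* Put $W=\prod_rW_r$. Each test changes one factor, so $\mathbb EW=1$.

To bound $\mathbb EW^k$, we use the standard product argument for decision trees (Nisan et al., 1994; Drucker, 2012). Given the ordered history of copy $r$, let $V_r$ be the largest expected final value of $W_r^k$ over all continuations in that copy. Then $V_r\ge W_r^k$, and no test increases $V_r$ in expectation. Only one factor changes at a time, so $\prod_rV_r$ is a supermartingale. Therefore

$$\mathbb EW^k\le(1+4k^2pm)^M\le\exp\big(4k^2p(\Lambda+1)\big)\le2,$$

where the last step uses (1) and $p\le N^{-20}$. Since $\beta\lambda\le2^N$ and $\mathbb EC\ge1$,

$$\mathbb E(W-1-\eta)^+\le\frac{\mathbb EW^k}{(1+\eta)^{k-1}}\le2^{1-N^2}\le\eta\,\frac{\mathbb EC}{\beta\lambda}. \tag{10}$$

*Step 3: The posterior of $B$.* Define

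$$Y=\prod_r\Big(1-\frac{h_r}{1-u_r}\Big)\in[0,1],\qquad\text{so that}\quad 1-Y\le\frac{\sum_rh_r}{1-p}.$$

By (9), $\pi_B=Y\prod_r(1-u_r)\ge\pi_0WY$. Hence

$$\min\big(\pi_B,(1+\eta)\pi_0\big)\ge\pi_0Y\min(W,1+\eta)\ge\pi_0\Big(W-(W-1-\eta)^+-(1+\eta)(1-Y)\Big).$$

Take expectations and subtract from $\mathbb E\pi_B=\pi_0$. By (8) and (10),

$$\mathbb E\big(\pi_B-(1+\eta)\pi_0\big)^+\le\pi_0\Big(\eta+\frac{1+\eta}{1-p}\Big)\frac{\mathbb EC}{\beta\lambda}.$$

This implies (7).

*Step 4: The OR.* By (7), $B$ has price $\beta\lambda/(\vartheta p_0)$ above $(1+\eta)p_0$. Apply Lemma 1 to each of the $R$ copies of $B$ in $f$. Their hidden parts sum to at most $\bar p$, so $(\pi_f-\bar p)^+$ is at most the sum of their exposed parts. By (P2) and (P3), this sum has expectation at most $\vartheta p_0\,\mathbb EC/(\beta\lambda)$. This proves (S3). ∎

### A.6 Optimal AND-OR Tree Search Is Hard to Approximate

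*Proof of Theorem 1.* Choose an integer $j>6/\varepsilon$, and set

$$t=\big\lceil N^{1/\mu-3/j}\big\rceil,\qquad\lambda_*=p_0^{-2t-1}.$$

**Construction.** Let $g_0(\lambda)$ be the conjunction from Lemma 3. Let $f_r(\rho)$ be the formula obtained by applying Lemma 5 to $g_r(\rho p_0)$. Let $g_{r+1}(\lambda)$ be the gadget with each variable $i$ replaced by $f_r(\lambda p^{w-1}c_i)$. The final formula is $f=f_t(\rho_*)$, where $\rho_*=\lambda_*/p_0$. The construction is the same in the YES and NO cases.

Passing from a seed to a seed one level below multiplies the scale by $p_0p^{w-1}c_i\in[p_0^2,1]$. All seed scales therefore lie in $[1/p_0,\lambda_*]$, so Lemma 3 applies at the bottom. Also

$$\log(2^t\lambda_*)=O(t\Lambda)=O(N^{1-1/j}),$$

so the hypothesis $\beta\lambda\le2^N$ of Lemma 5 holds whenever $\beta\le2^t$. By induction, $g_r(\lambda)$ is a $\big(\vartheta^{2r},\ \frac12(1+\delta)^r\vartheta^{-2r}\big)$-seed at scale $\lambda$. Thus $f$ is an $(\alpha,\beta)$-switch at scale $\rho_*$ with

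$$\alpha=\vartheta^{2t+1},\qquad\beta=\tfrac12(1+\delta)^t\vartheta^{-2t-1}.$$

**Size.** A gadget has at most $1/p$ variables, and $R\le1/p_0$. Above the bottom level, $M\le(\Lambda+1)p^{-2w}$. At the bottom level, $M\le(\Lambda+1)\lambda_*$ and each conjunction has $O(\log\lambda_*)$ leaves. Hence

$$\log n=O(t\Lambda)=O(N^{1/\mu-1/j}). \tag{11}$$

All scales are rationals with $N^{O(1)}$ bits, and all priors are dyadic rationals with $O(n)$ bits. We can therefore compute every $M$ exactly and build $f$ in time polynomial in $n$ and $N$.

**The gap.** In the YES case, (S2) gives an evaluation cost of at most $\alpha\rho_*p$. In the NO case, an evaluating strategy ends with $\pi_f\in\{0,1\}$. By (S1),

$$\mathbb E(\pi_f-\bar p)^+\ge(1-\eta)p(1-\bar p)\ge p/2.$$

By (S3), its expected cost is at least $\beta\rho_*p/2$.

Now replace all leaf costs by 1, which lowers the cost of any strategy by a factor of at most 2. Push the negations to the leaves by De Morgan's laws. A negated fair bit is a fair bit, so we obtain a monotone formula with fair leaves and unit costs. It satisfies

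$$\mathrm{OPT}(f)\le\alpha\rho_*p\quad\text{(YES)},\qquad\mathrm{OPT}(f)\ge\beta\rho_*p/4\quad\text{(NO)}.$$

Both thresholds are computable from the instance. By (1), the logarithm of their ratio is

$$\Omega(t/\sqrt N)=\Omega(N^{1/\mu-1/2-3/j}).$$

The exponent is positive because $3/j<\varepsilon/\mu<1/\mu-1/2$. By (11), $\log\phi(n)=O(N^{1/\mu-1/2-\varepsilon/\mu})$, which is of smaller order. The ratio of the thresholds thus exceeds $4\phi(n)^2$ for large $N$.

**Part 1.** A $\phi(n)$-approximation of $\mathrm{OPT}(f)$ distinguishes the two cases. By (11), the total running time is $2^{O(N^{1-1/j})}$. Since $N\le n_0(\log n_0)^{O(1)}$, this is $2^{o(n_0)}$, contradicting ETH.

**Part 2.** Suppose an algorithm evaluates $f$ with an expected number of tests between $\mathrm{OPT}(f)$ and $\phi(n)\,\mathrm{OPT}(f)$. Simulate it on $n^2$ independent uniform inputs. The number of tests lies in $[1,n]$, so its variance is at most $n$ times its squared mean. By Chebyshev's inequality, the empirical average is within a factor 2 of the mean with probability at least $1-4/n$. This distinguishes the two cases in randomized time $2^{o(n_0)}$, contradicting randomized ETH. ∎
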